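# Condition-Free Jaccard Stability of Approximate Support Vector Selection in Fuzzy Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stable the support vectors of a Fuzzy Support Vector Machine (FSVM) can be made when the memberships change. Take any $N$ labelled points in $\mathbb R^n$, any penalty $C$, and memberships in $[1/2,1]$. Allow a KKT tolerance $\tau\le 1/30$ in the margins and in the upper box constraints. We construct a deterministic solver for which every perturbation of size $\epsilon$ in $\ell^\infty$ changes at most a fraction $O(\epsilon\tau^{-1}\sqrt{\log 2n\,\log N})$ of the support vectors, plus $O(n\log N)$ further ones. No condition number, norm bound or strict complementarity assumption enters. A second solver obeys the same Lipschitz bound for the weighted Jaccard distance between dual vectors, with no additive term, and applies to every positive semi-definite kernel. For $\tau\le10^{-3}$, large $N$ and $\log^2N\le n\le\sqrt N$, both Lipschitz constants are optimal in the worst case over all solvers, up to absolute factors. A fixed point argument shows that, for $N\ge 63n$, no deterministic solver can guarantee an additive term below $n/2$.

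**Keywords.** Fuzzy Support Vector Machines, Jaccard Distance, Data Dependence, Approximate Fixed Points, Lipschitz Selection, Poincaré–Miranda Theorem.

## 1. Introduction

A soft-margin SVM [9] expresses its classifier through a subset of the training points, the support vectors. In the fuzzy SVM of Lin and Wang [18], each point also carries a membership that scales its penalty. Memberships come from heuristics, so one wants to know that a small change in them leaves most of the support vectors in place.

Chaudhary [7] asks for deterministic guarantees of this kind. That paper models a solver with positive tolerance as a multi-valued operator. For positive definite kernel matrices, it states a Hausdorff bound for the fixed point sets with a constant of order $C\sqrt N/(1-c)$, where the contraction rate $c$ tends to $1$ as the matrix degenerates. Its experiments measure a different quantity, the Jaccard similarity of support vector sets. A theorem for that quantity is left open, with strict complementarity suggested as a hypothesis. The dependence on $N$ and the case of general kernels are also left open.

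The Jaccard question has an answer that involves no conditioning at all, provided that the solver uses its tolerance well. Let $S(s)$ be the support vector set returned for the membership vector $s\in[1/2,1]^N$, and let $\tau\le1/30$ be the tolerance of Definition 2.1. We prove that every training set has a solver satisfying

$$|S(s)\triangle S(\tilde s)|\le O\!\left(\frac{\sqrt{\log 2n\,\log N}}{\tau}\right)\|s-\tilde s\|_\infty\,|S(s)\cup S(\tilde s)|+O(n\log N)\tag{1.1}$$

for all $s,\tilde s$ at once (Theorem 3.6). In fixed dimension, the Lipschitz constant can also be bounded independently of $N$.

Both terms in (1.1) are needed. For $\tau\le10^{-3}$, large $N$ and $\log^2N\le n\le\sqrt N$, no solver has a worst-case Lipschitz constant of smaller order (Corollary 4.2). For $N\ge63n$, there are training sets on which every deterministic solver changes $n/2$ support vectors under arbitrarily small perturbations (Theorem 4.4). The choice of solver matters: exact solvers satisfy no bound of this type (Remark 4.3).

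Earlier stability theorems for SVMs mostly control the decision function [3, 8], which does not determine the support vectors continuously. Adams, Farnell and Story [1] show that hard-margin support vectors in strong general position survive sufficiently small, data-dependent perturbations of the points. Exact solutions can be followed as the weights vary [15], but solution paths may visit exponentially many support sets [12].

The closest results in spirit lie outside SVM theory. Kumabe and Yoshida [17] and Liu et al. [19] obtain Lipschitz algorithms for graph and packing problems by regularisation and random rounding. Their guarantees hold in expectation for each pair of inputs. Epasto et al. [10] show that the optimal $\ell^\infty\to\ell^1$ Lipschitz constant of a $\tau$-approximate soft-max on $N$ options is $\Theta(\tau^{-1}\log N)$. In our problem the feasible set moves with the input, the equality constraints may be arbitrarily ill-conditioned, and one discrete selection must serve all inputs.

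Section 2 sets up the problem. Section 3 constructs the solvers, Section 4 proves the lower bounds, and Section 5 records what remains open.

## 2. Mathematical Preliminaries

Logarithms are natural, $x_+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. The letter $c$ denotes a positive absolute constant that may change from line to line.

**2.1. The fuzzy linear SVM.** Fix $C>0$, $\sigma\in(0,1)$ and training points $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $1\le i\le N$, with both labels present. For $\theta=(w,b)$ and $s\in[\sigma,1]^N$ put

$$\ell_i(\theta)=1-y_i(\langle w,x_i\rangle+b),\qquad P_s(\theta)=\tfrac12\|w\|^2+C\sum_i s_i\,\ell_i(\theta)_+ .$$

Write $w(\alpha)=\sum_i\alpha_iy_ix_i$. The dual problem maximises $W(\alpha)=\|\alpha\|_1-\frac12\|w(\alpha)\|^2$ over

$$X_s=\Big\{\alpha:\ \sum_i\alpha_iy_i=0,\ \ 0\le\alpha_i\le Cs_i\Big\},$$

and its value is $P_s^*=\min P_s>0$. The support vectors of $\alpha$ are the indices with $\alpha_i>0$. For $\alpha\in X_s$ and any $\theta=(w,b)$,

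$$\sum_i\alpha_i\ell_i(\theta)=\|\alpha\|_1-\langle w(\alpha),w\rangle.\tag{2.1}$$

Let $\theta^\circ$ solve the ordinary SVM, for which $s=\mathbf 1$, and set

$$k=P^*_{\mathbf 1}/C,\qquad \nu=k/N.$$

Then $\sigma Ck\le P_s^*\le Ck$. The number $\nu$ lies in $(0,1]$ and is at least the training error rate of $\theta^\circ$.

**2.2. Approximate fixed points and solvers.**

**Definition 2.1** (Solver with Tolerance $\tau$)**.** A vector $\alpha\in X_s$ is a *$\tau$-KKT point* if there is a bias $b$ such that the numbers $\ell_i=\ell_i(w(\alpha),b)$ satisfy

$$\ell_i<-\tau\ \Rightarrow\ \alpha_i=0,\qquad\qquad \ell_i>\tau\ \Rightarrow\ \alpha_i\ge(1-\tau)Cs_i .$$

It is *strict* if the second conclusion can be strengthened to $\alpha_i=Cs_i$. A (strict) *$\tau$-solver* is a map assigning a (strict) $\tau$-KKT point $\alpha(s)$ to each $s\in[\sigma,1]^N$. We write $S(s)$ for the support of $\alpha(s)$.

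A solver may depend on the training set, but it has no memory of earlier inputs. The strict condition is the stopping rule of LIBSVM [4], with threshold $2\tau$.

We use the normalisation $a=\alpha/C$ and $A=\|a\|_1$ throughout. At a $\tau$-KKT point, projecting the gradient step $a+\ell$ onto $\prod_i[0,s_i]$ moves no coordinate of $a$ by more than $\tau$. Definition 2.1 is thus a coordinatewise counterpart of the tolerance in [7]. It also yields an Ulam–Hyers estimate for the normal vector.

**Proposition 2.2** (Accuracy of $\tau$-KKT Points)**.** *Let $\tau\le1/30$, let $\alpha$ be a $\tau$-KKT point for $s$ with support $S$, and let $w^*$ be the optimal normal vector. Then*

$$P_s^*-W(\alpha)+\tfrac12\|w(\alpha)-w^*\|^2\le11\tau P_s^*,$$

$$\|w(\alpha)\|^2\le(1+\tau)CA,\qquad \sigma k/2\le A\le|S|.\tag{2.2}$$

*Proof.* On $S$ we have $\ell_i\ge-\tau$, so (2.1) gives the first inequality in (2.2). Hence $P_s^*\ge W(\alpha)\ge\frac{1-\tau}2\|\alpha\|_1$ and $\|\alpha\|_1\le3P_s^*$. The same argument with $\tau=0$ gives $\|\alpha^*\|_1\le2P_s^*$ for a dual optimum $\alpha^*$. Expanding $W$ at $\alpha$,

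$$P_s^*-W(\alpha)+\tfrac12\|w(\alpha)-w^*\|^2=\sum_i\ell_i(\alpha_i^*-\alpha_i).$$

Terms with $\ell_i<-\tau$ are non-positive. Terms with $|\ell_i|\le\tau$ total at most $5\tau P_s^*$. If $\ell_i>\tau$, then $\alpha_i^*-\alpha_i\le\tau\alpha_i/(1-\tau)$. Since $\sum_{\ell_i>\tau}\alpha_i\ell_i\le(1+\tau)\|\alpha\|_1$ by (2.1), these terms total at most $6\tau P_s^*$.

It follows that $CA\ge W(\alpha)\ge P_s^*/2\ge\sigma Ck/2$. Finally, $A\le|S|$ because $a_i\le1$. □

**2.3. Distances and two classical tools.** For non-zero vectors $z,\tilde z\ge0$, the *weighted Jaccard distance* is

$$d_J(z,\tilde z)=\frac{\|z-\tilde z\|_1}{\sum_i\max\{z_i,\tilde z_i\}}.$$

For indicator vectors it equals $|S\triangle\tilde S|/|S\cup\tilde S|$, which is one minus the similarity measured in [7]. We measure membership perturbations by

$$\delta=\max_i|\log(s_i/\tilde s_i)|\le\|s-\tilde s\|_\infty/\sigma .$$

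*Hoeffding's lemma* [13] states that $\mathbb Ee^{\beta\Delta}\le\exp(\beta\,\mathbb E\Delta+\beta^2\omega^2/2)$ whenever $|\Delta|\le\omega$. The *Poincaré–Miranda theorem* [16] states that a continuous $f:[0,1]^n\to\mathbb R^n$ has a zero if, for each $j$, $f_j\le0$ on the face $t_j=0$ and $f_j\ge0$ on the face $t_j=1$.

## 3. Core Theoretical Contribution

The construction spends the tolerance in two ways. The slack in the box constraints gives each loss a little curvature, on a scale adapted to that point. The slack in the margins staggers the kinks of the losses, so that few points are ever close to their own kink.

In Sections 3.1 and 3.2 we assume $0<\tau\le1/30$ and $k>\sigma/2$. The case of smaller $k$ will turn out to be trivial.

**3.1. Support vector selection through a modified loss.** Define

$$\Gamma(\theta)=\frac{\|w\|^2}{2C}+\sum_i(\ell_i(\theta)-\tau)_+,\qquad K=\{\theta\in\mathbb R^{n+1}:\Gamma(\theta)\le2k/\sigma\}.$$

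The set $K$ is convex, and it is compact because both labels occur. Since $\Gamma(\theta^\circ)\le k$, it contains $\theta^\circ$ in its interior.

Put $r=n+2$, and let $\theta_1,\dots,\theta_r$ be the vertices of a simplex of maximal volume in $K$. This is the barycentric spanner device of [2]. Replacing $\theta_j$ by $\theta\in K$ multiplies the volume by the absolute value of the $j$-th affine coordinate of $\theta$. These coordinates therefore lie in $[-1,1]$, and

$$|f(\theta)|\le\sum_{j=1}^r|f(\theta_j)|\qquad\text{for all affine }f\text{ and all }\theta\in K.\tag{3.1}$$

*Curvature.* Set

$$R=\frac{8r}{\sigma^2},\qquad h_i=1+\frac1R\sum_{j=1}^r|\ell_i(\theta_j)|,\qquad p=\frac{\tau}{\log(1+R)},\qquad g_i(x)=(1-\tau)\Big(1+\frac{x_+}{h_i}\Big)^p .$$

By (3.1), $|\ell_i|\le Rh_i$ on $K$. Since $(1-\tau)e^\tau\le1$, we get

$$1-\tau\le g_i(\ell_i(\theta))\le1\qquad(\theta\in K).\tag{3.2}$$

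*Thinning.* Group the indices $i$ into classes according to the integer vector $(\lfloor4r\ell_i(\theta_j)/\tau\rfloor)_{j\le r}$. By (3.1), two indices in one class satisfy $|\ell_i-\ell_{i'}|\le\tau/4$ on $K$. Let

$$U=\lceil5k/(\sigma\tau)\rceil\le6k/(\sigma\tau).$$

Keep $U$ indices from each class, or the whole class if it is smaller. Let $I$ be the set of kept indices.

*The objective.* For $i\in I$, let $F_i$ be the distribution function of a probability measure on $[0,\tau/2]$, to be chosen later. Define the convex functions

$$\psi_i(x)=\int_{-\infty}^xF_i(t)g_i(t)\,dt,\qquad \Phi_s(\theta)=\frac{\|w\|^2}{2C}+\sum_{i\in I}s_i\,\psi_i(\ell_i(\theta)).$$

Neither $I$ nor $\psi_i$ depends on $s$. The *flat variant* of the construction uses $g_i\equiv1$ instead, and it also satisfies (3.2).

**3.2. Foundational lemmas.** We first check that minimising $\Phi_s$ solves the original problem within tolerance.

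**Lemma 3.1** (The Selection Is a Solver)**.** *For every $s\in[\sigma,1]^N$ there is a $\tau$-KKT point $\alpha=Ca$, with bias $b$, such that $\theta=(w(\alpha),b)\in K$, $a_i=0$ for $i\notin I$, and*

$$s_iF_i(\ell_i-)\,g_i(\ell_i)\le a_i\le s_iF_i(\ell_i)\,g_i(\ell_i)\qquad(i\in I),\tag{3.3}$$

*where $\ell_i=\ell_i(\theta)$ and $F_i(\ell_i-)$ is the left limit. In the flat variant, $\alpha$ is strict.*

*Proof.* Let $\theta$ minimise $\Phi_s$ over $K$. By (3.2), $\Phi_s(\theta)\le\Phi_s(\theta^\circ)\le k$. Note also that $\psi_i(x)\ge(1-\tau)(x-\tau/2)_+$.

Suppose a discarded index had $\ell_i>\tau$. Then the $U$ kept members of its class would have $\ell_{i'}>3\tau/4$, giving $\Phi_s(\theta)\ge U\sigma(1-\tau)\tau/4>k$. So $\ell_i\le\tau$ for all $i\notin I$, and therefore

$$\Gamma(\theta)\le\frac{\Phi_s(\theta)}{\sigma(1-\tau)}<\frac{2k}\sigma .$$

Thus $\theta$ is interior to $K$, and $0\in\partial\Phi_s(\theta)$. This provides numbers $a_i$ satisfying (3.3), $w=C\sum a_iy_ix_i$ and $\sum a_iy_i=0$. By (3.2), $0\le a_i\le s_i$. If $\ell_i<0$, then $a_i=0$. If $\ell_i>\tau$, then $i\in I$ and $a_i=s_ig_i(\ell_i)$. □

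Fixing one such point for each $s$ defines a solver. The scales $h_i$ can have a large sum, but the next lemma shows that their average under any approximate dual solution is bounded.

**Lemma 3.2** (Average Scale)**.** *Every $\tau$-KKT point, for any $s\in[\sigma,1]^N$, satisfies $\sum_ia_ih_i\le2A$.*

*Proof.* Let $\theta=(w,b)\in K$ be arbitrary. By (2.1) and (2.2),

$$\sum_ia_i\ell_i(\theta)\ge A-\frac{\|w(\alpha)\|^2+\|w\|^2}{2C}\ge\frac{1-\tau}2A-\frac{\|w\|^2}{2C}.$$

Also $\sum_ia_i\ell_i(\theta)_+\le\tau A+\sum_i(\ell_i(\theta)-\tau)_+$. Using $|x|=2x_+-x$ and $2\tau\le(1-\tau)/2$, we obtain

$$\sum_ia_i|\ell_i(\theta)|\le2\Gamma(\theta)\le4k/\sigma\le8A/\sigma^2 .$$

Sum this over $\theta=\theta_1,\dots,\theta_r$ and divide by $R$. □

The cost of staggering is governed by

$$\Lambda=\min\Big\{\log\frac{2N}{\sigma},\ \ \log\frac2{\sigma\nu},\ \ n\log\frac{2n}{\sigma\tau}\Big\}.\tag{3.4}$$

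**Lemma 3.3** (Reference Weights)**.** *There are $\mu_i\in(0,1]$, $i\in I$, such that, with $\lambda_i=\log(1+1/\mu_i)$, every $\tau$-KKT point for any $s\in[\sigma,1]^N$ satisfies*

$$\sum_{i\in I}\lambda_i(a_i+\mu_i)\le c\Lambda A .$$

*Proof.* Suppose one of the first two terms attains the minimum in (3.4). Take $\mu_i=\sigma\nu$. Then $\sum\mu_i\le\sigma k\le2A$. Since $k>\sigma/2$, we have $\lambda_i\le\log(2/(\sigma\nu))\le2\log(2N/\sigma)$, and the claim follows.

Otherwise put $\kappa=10rR/\tau$ and $\mu_i=(2\kappa h_i)^{-2r-2}$. Since $\log h_i\le h_i$, we have $\lambda_i\le c\Lambda h_i$. Lemma 3.2 then bounds $\sum\lambda_ia_i$.

If $h_i\le t$ with $t\ge1$, each integer defining the class of $i$ has at most $8rRt/\tau+2\le\kappa t$ possible values. So at most $U(\kappa t)^r$ indices in $I$ have $h_i\le t$. Use $\log(1+x)\le\sqrt x$ and group the indices by $2^j\le h_i<2^{j+1}$:

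$$\sum_{i\in I}\lambda_i\mu_i\le\sum_{i\in I}\sqrt{\mu_i}\le\sum_{j\ge0}\frac{U(2^{j+1}\kappa)^r}{(2^{j+1}\kappa)^{r+1}}=\frac U\kappa\le\frac{\sigma k}2\le A.\qquad\square$$

The following estimate takes the place of a condition number.

**Lemma 3.4** (Energy Inequality)**.** *Let $(a,\theta)$ and $(\tilde a,\tilde\theta)$ be given by Lemma 3.1 for $s$ and $\tilde s$, with $\delta\le1$. Put*

$$D_i=(a_i-\tilde a_i)(\ell_i-\tilde\ell_i),\qquad E=\sum_i(D_i)_+.$$

*Then $E\le6\delta^2(A+\tilde A)/p$. In the flat variant we have instead $E\le2\delta(A+\tilde A)$.*

*Proof.* By (2.1), $\sum_iD_i=-\|w-\tilde w\|^2/C\le0$. It therefore suffices to bound the sum of $-D_i$ over the indices with $D_i<0$.

Take such an index, say with $\ell_i>\tilde\ell_i$ and $a_i<\tilde a_i$; the other case is symmetric. Then $i\in I$ and $\tilde\ell_i\ge0$. Since $F_i(\ell_i-)\ge F_i(\tilde\ell_i)$, (3.3) gives

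$$\tilde a_i>a_i\ge e^{-\delta}\,\frac{g_i(\ell_i)}{g_i(\tilde\ell_i)}\,\tilde a_i .$$

This has two consequences. First, $\tilde a_i-a_i\le(e^\delta-1)a_i\le2\delta a_i$. Second, $h_i+\tilde\ell_i\ge e^{-\delta/p}(h_i+\ell_i)$, so $\ell_i-\tilde\ell_i\le(\delta/p)(h_i+\ell_i)$. Hence

$$-D_i\le\frac{2\delta^2}p\,a_i(h_i+\ell_i).$$

All the products $a_i\ell_i$ are non-negative, and their sum is at most $A$ by (2.1). With Lemma 3.2, $\sum_ia_i(h_i+\ell_i)\le3A$. Adding the symmetric case proves the first bound.

In the flat variant, the first consequence still holds and gives $-D_i\le2\delta a_i\ell_i$. This proves the second bound. □

Define distribution functions on $[0,\tau/2]$ by

$$F_i^0(x)=\mu_i\big(e^{2\lambda_ix/\tau}-1\big),$$

extended by $0$ on the left and by $1$ on the right. The function $\log(F_i^0+\mu_i)$ is $(2\lambda_i/\tau)$-Lipschitz on $\mathbb R$. Hence, for $\eta\ge0$,

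$$F_i^0(x)-F_i^0(x-\eta)\le\frac{2\lambda_i\eta}\tau\big(F_i^0(x)+\mu_i\big).\tag{3.5}$$

Exponential perturbations are a familiar way to stabilise an optimiser in expectation [14]. We need a single draw that works for every classifier, and we obtain it by a counting argument of sample compression type [11].

**Lemma 3.5** (Uniform Staggering)**.** *There are $\zeta_i\in[0,\tau/2]$, $i\in I$, such that for all $\theta\in\mathbb R^{n+1}$ and $\eta\ge0$,*

$$\#\{i\in I:0\le\ell_i(\theta)-\zeta_i\le\eta\}\le\frac{8\eta}\tau\sum_{i\in I}\lambda_i\big(\mathbf 1[\ell_i(\theta)>\zeta_i]+\mu_i\big)+cn\log N .$$

*Independent draws $\zeta_i\sim F_i^0$ have this property with probability at least $1-1/(2N)$.*

*Proof.* Put

$$Y_i=\mathbf 1[0\le\ell_i(\theta)-\zeta_i\le\eta],\qquad Z_i=\mathbf 1[\ell_i(\theta)>\zeta_i],\qquad u_i=8\lambda_i\eta/\tau.$$

Let $\Xi_i=Y_i-u_i(Z_i+\mu_i)$. We must bound $\Xi(\theta,\eta)=\sum_{i\in I}\Xi_i$ uniformly.

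*Step 1: a fixed pair $(\theta,\eta)$.* We claim that $\mathbb Ee^{\Xi_i}\le1$. Almost surely $Y_i\le Z_i$, which settles the case $u_i\ge1$. If $u_i<1$, then almost surely

$$e^{Y_i-u_iZ_i}\le1-\tfrac12u_iZ_i+2Y_i.$$

By (3.5), $\mathbb EY_i\le\frac14u_i(\mathbb EZ_i+\mu_i)$. So the right side has mean at most $1+u_i\mu_i/2\le e^{u_i\mu_i}$, proving the claim. By independence and Markov's inequality, the sum of the $\Xi_i$ over any fixed index set exceeds $x$ with probability at most $e^{-x}$.

*Step 2: finitely many candidates.* Consider the following linear equations in $(\theta,\eta)\in\mathbb R^{n+2}$:

$$\eta=0,\qquad \ell_i(\theta)=\zeta_i,\qquad\ell_i(\theta)=\zeta_i+\eta\qquad(i\in I).$$

There are at most $(2N+2)^{n+2}$ subsystems of at most $n+2$ equations. If a subsystem is consistent and its solution of least norm has $\eta\ge0$, call that solution a *candidate*.

A candidate depends on at most $n+2$ of the $\zeta_i$. Condition on these, bound their terms $\Xi_i$ by $1$, and apply Step 1 to the other terms. A union bound shows that, with probability at least $1-1/(2N+2)$, every candidate satisfies

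$$\Xi\le n+2+(n+3)\log(2N+2).$$

*Step 3: candidates suffice.* Given $(\theta,\eta)$, minimise $\eta'$ over the pairs $(\theta',\eta')$ with $\eta'\ge0$ and

$$\zeta_i\le\ell_i(\theta')\le\zeta_i+\eta'\ \text{ whenever }Y_i=1,\qquad\ell_i(\theta')\le\zeta_i\ \text{ whenever }Z_i=0.$$

The pair $(\theta,\eta)$ is feasible. In passing from it to a minimiser, no $Y_i$ decreases and no $Z_i$ or $u_i$ increases, so $\Xi$ does not decrease.

The set of minimisers contains a minimal face of the feasible polyhedron. A minimal face is the full solution set of some of the constraints turned into equations [20, Theorem 8.4], and $n+2$ equations suffice. Hence some minimiser is a candidate. □

**3.3. Jaccard stability under membership perturbation.**

**Theorem 3.6** (Condition-Free Jaccard Stability)**.** *Take any $N$ points in $\mathbb R^n$ with both labels present, any $C>0$, $\sigma\in(0,1)$ and $0<\tau\le1/30$. With $\Lambda$ as in (3.4), put*

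$$L=\frac1\tau\sqrt{\Lambda\,\log\frac{2n}\sigma}.$$

*There are solvers satisfying the following bounds for all $s,\tilde s\in[\sigma,1]^N$, where $\delta=\max_i|\log(s_i/\tilde s_i)|$ and $c_0$ is an absolute constant.*

(i) *A $\tau$-solver with $d_J(\alpha(s),\alpha(\tilde s))\le c_0L\delta$.*

(ii) *A $\tau$-solver with*

$$|S(s)\triangle S(\tilde s)|\le\frac{c_0}\sigma L\delta\,|S(s)\cup S(\tilde s)|+c_0\,n\log N .$$

(iii) *A strict $\tau$-solver satisfying the bound in* (ii) *with $\sqrt{\Lambda\delta/\tau}$ in place of $L\delta$.*

*Proof.* Suppose first that $k\le\sigma/2$. A dual optimum $\alpha^\circ$ of the ordinary SVM has $\|\alpha^\circ\|_1\le2Ck\le C\sigma$. It lies in every $X_s\subseteq X_{\mathbf 1}$ and is optimal there, so the constant solver proves all three parts.

Now let $k>\sigma/2$. The bounds are trivial for $\delta=0$ and for $\delta>1$, so assume $0<\delta\le1$. Note that $\sqrt{\Lambda/(p\tau)}\le cL$. Let $\eta>0$ be a parameter.

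(i) Use Lemma 3.1 with $F_i=F_i^0$. Then $a_i=s_iG_i(\ell_i)$ for $i\in I$, where $G_i=F_i^0g_i$ is non-decreasing. Fix $i\in I$ and assume by symmetry that $\ell_i\ge\tilde\ell_i$.

If $a_i\le\tilde a_i$, then $a_i\ge e^{-\delta}\tilde a_i$, so $|a_i-\tilde a_i|\le\delta\tilde a_i$. If $a_i>\tilde a_i$ and $\ell_i-\tilde\ell_i>\eta$, then $|a_i-\tilde a_i|\le D_i/\eta$. In the remaining case, use (3.2), (3.5) and the fact that $\log g_i$ is $p$-Lipschitz:

$$\begin{aligned}|a_i-\tilde a_i|&=(s_i-\tilde s_i)G_i(\tilde\ell_i)+s_iF_i^0(\tilde\ell_i)\big(g_i(\ell_i)-g_i(\tilde\ell_i)\big)+s_i\big(F_i^0(\ell_i)-F_i^0(\tilde\ell_i)\big)g_i(\ell_i)\\&\le\delta a_i+p\eta\,a_i+\frac{2\lambda_i\eta}\tau(a_i+\mu_i).\end{aligned}$$

Sum over $i$ and apply Lemmas 3.3 and 3.4. Since $p\le\Lambda/\tau$,

$$\|a-\tilde a\|_1\le(A+\tilde A)\Big(\delta+\frac{6\delta^2}{p\eta}+\frac{c\Lambda\eta}\tau\Big).$$

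For $\eta=\delta\sqrt{\tau/(p\Lambda)}$, the bracket is at most $cL\delta$. As $A+\tilde A\le2\sum_i\max\{a_i,\tilde a_i\}$, this proves (i).

(ii) Use Lemma 3.1 with $F_i=\mathbf 1_{[\zeta_i,\infty)}$, where the $\zeta_i$ come from Lemma 3.5. By (3.2) and (3.3), $\ell_i>\zeta_i$ implies $a_i\ge\sigma/2$, while $\ell_i<\zeta_i$ implies $a_i=0$. Every $i\in S(s)\setminus S(\tilde s)$ therefore satisfies $\ell_i\ge\zeta_i\ge\tilde\ell_i$.

If such an index has $\ell_i-\zeta_i>\eta$, then $D_i\ge\sigma\eta/2$. There are at most $2E/(\sigma\eta)$ of these. By Lemmas 3.5 and 3.3, the number of the others is at most

$$\frac{8\eta}\tau\sum_{i\in I}\lambda_i\Big(\frac{2a_i}\sigma+\mu_i\Big)+cn\log N\le\frac{c\Lambda\eta}{\sigma\tau}A+cn\log N .$$

Adding the same count for $S(\tilde s)\setminus S(s)$ gives

$$|S(s)\triangle S(\tilde s)|\le\frac c\sigma\Big(\frac E\eta+\frac{\Lambda\eta}\tau(A+\tilde A)\Big)+cn\log N.\tag{3.6}$$

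Insert Lemma 3.4, choose $\eta$ as in (i), and use $A+\tilde A\le2|S(s)\cup S(\tilde s)|$.

(iii) Use the same $F_i$ in the flat variant. Inequality (3.6) still holds, now with $E\le2\delta(A+\tilde A)$. Take $\eta=\sqrt{\delta\tau/\Lambda}$. □

*Remark 3.7* (No Padding). The solvers built from the $\zeta_i$ do not inflate the overlap with negligible coefficients. The $\zeta_i$ have a joint density, so almost surely no $\theta$ satisfies $n+2$ of the equations $\ell_i(\theta)=\zeta_i$. All but at most $n+1$ support vectors then have $\alpha_i\ge(1-\tau)Cs_i$.

*Remark 3.8* (A Simple Recipe). Thinning serves only the third term of (3.4). Without it, the solver in (iii) is as follows: draw the $\zeta_i$ once, using $\mu_i=\sigma\nu$, and solve exactly the FSVM with constraints $y_i(\langle w,x_i\rangle+b)\ge1-\zeta_i-\xi_i$. With probability at least $1-1/(2N)$, the bound in (iii) holds for all $s,\tilde s$, with $\log(2/(\sigma\nu))$ in place of $\Lambda$.

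**3.4. General kernels.**

**Corollary 3.9** (Kernel FSVMs)**.** *Let $0<\tau\le1/30$. For every positive semi-definite kernel and every training set with both labels, there is a $\tau$-solver with*

$$d_J(\alpha(s),\alpha(\tilde s))\le c\,\tau^{-1}\log(2N/\sigma)\,\delta.$$

*If the Gram matrix is entrywise within $\tau/(2CN)$ of a positive semi-definite matrix of rank at most $n$, then there is also a $\tau$-solver satisfying the bound of Theorem 3.6*(ii) *with $L=c\,\tau^{-1}\sqrt{\log(2n/\sigma)\log(2N/\sigma)}$.*

*Proof.* Definition 2.1 depends only on the Gram matrix, which is realised by points of $\mathbb R^N$. This gives the first claim. For the second, take the $(\tau/2)$-solver for the approximating matrix. Since $\|\alpha\|_1\le CN$, returning to the true matrix changes each $\ell_i$ by at most $\tau/2$. □

For a fixed Gaussian kernel on a fixed bounded subset of $\mathbb R^D$, truncating the exponential series gives $n=O(\log^D(2+CN/\tau))$. The additive term is then polylogarithmic.

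## 4. Extremal Instances and Lower Bounds

In this section $\sigma=1/2$. The instances contain repeated points and use a large penalty $C$. By (2.2), every $\tau$-KKT point satisfies the balance condition

$$\Big\|\sum_ia_iy_ix_i\Big\|\le\sqrt{2N/C}.\tag{4.1}$$

**4.1. The optimal Lipschitz constant.** In the first instance, the memberships of the negative points encode a location $t$ on a torus. The KKT conditions force all positive support vectors to be indexed by points near $t$. A short random step from $t$ then changes almost all of them. The last part is an isoperimetric argument, in the spirit of the lower bounds for random partitions in [5].

**Theorem 4.1** (Lower Bound for All Solvers)**.** *Let $0<\tau\le10^{-3}$. Let $m\ge441$ and $d,M\ge1$ be integers, and put $q=150^d$. Let $N\ge3Mmq^{m+1}$ and $C\ge4N/\tau^2$. There are $N$ labelled points in the unit ball of $\mathbb R^{mq}$, and a random pair $s,\tilde s\in[1/2,1]^N$ with*

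$$\|s-\tilde s\|_\infty\le\frac{1200\,\tau}{d\sqrt m},$$

*such that every $\tau$-solver has $|S(s)|\ge\frac45Mmq$ and*

$$\mathbb E\,d_J(S(s),S(\tilde s))\ge\tfrac25,\qquad\mathbb E\,d_J(\alpha(s),\alpha(\tilde s))\ge\tfrac25 .$$

*Proof.* *Step 1: the instance.* Put $H=150$ and $\gamma=H\tau\le0.15$. On any power of $\mathbb T=\mathbb R/\mathbb Z$, let $\rho\le1/2$ be the average of the coordinatewise circle distances. Let $V=(H^{-1}\mathbb Z/\mathbb Z)^d$. This subgroup has $q$ elements, and every point of $\mathbb T^d$ is within $1/(2H)$ of it.

Index the standard basis of $\mathbb R^{mq}$ by pairs $(j,u)$ with $1\le j\le m$ and $u\in V$. For $v=(v_1,\dots,v_m)\in V^m$, set

$$x_{j,u}=e_{j,u}-\frac1q\sum_{u'\in V}e_{j,u'},\qquad x_v=\frac\gamma{mq}\sum_{j,u}\rho(u,v_j)\,x_{j,u}.$$

Take $M$ copies of each $x_{j,u}$ with label $-1$. Take at least $2Mmq$ copies of each $x_v$ with label $+1$, so that there are $N$ points in all. For $t\in(\mathbb T^d)^m$, let $s(t)$ equal $1$ on the positive points and

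$$s_{j,u}(t)=\tfrac12+2\gamma\rho(u,t_j)$$

on the copies of $x_{j,u}$.

*Step 2: the negative points.* Consider any $\tau$-KKT point for $s(t)$. Let $a_{j,u}$ be the average of $a_i$ over the copies of $x_{j,u}$, and let $\beta_v$ be the sum of $a_i$ over the copies of $x_v$. Then

$$\sum_v\beta_v=M\sum_{j,u}a_{j,u}\le Mmq.$$

So each $x_v$ has a copy with $a_i\le1/2$, which forces $\ell_v\le\tau$.

The average of $\rho(u,u')$ over $u'\in V$ does not depend on $u\in V$. Hence the $x_v$ average to $0$, and averaging $\ell_v\le\tau$ gives $B:=1+b\ge2-\tau$. Moreover $\ell_{j,u}=B+\langle w,x_{j,u}\rangle$ has average $B$ over $u$, for each $j$.

The function $f_j(u)=\frac\gamma{Mmq}\sum_v\beta_v\rho(u,v_j)$ is $\gamma$-Lipschitz, and

$$\sum_ia_iy_ix_i=M\sum_{j,u}\big(f_j(u)-a_{j,u}\big)x_{j,u}.$$

Pairing this with $e_{j,u}-e_{j,u'}$ and using (4.1) gives

$$|a_{j,u}-a_{j,u'}|\le\gamma\rho(u,u')+\tau.\tag{4.2}$$

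For each $j$, some $u$ has $\ell_{j,u}>\tau$, and any such $u$ has $a_{j,u}\ge s_{j,u}-\tau$. By (4.2), every $u'$ then has $a_{j,u'}\ge\frac12-2\tau-\frac\gamma2\ge\frac25$. Consequently all $\ell_{j,u'}\ge-\tau$, and each class contains at least $\frac25Mmq$ support vectors.

Let $v_j^*\in V$ be nearest to $t_j$. If $\ell_{j,u}>\tau$, then (4.2) with $u'=v_j^*$ yields

$$2\gamma\big(\rho(u,t_j)-\rho(v_j^*,t_j)\big)-\tau\le\gamma\big(\rho(u,t_j)+\rho(v_j^*,t_j)\big)+\tau.$$

Therefore

$$\ell_{j,u}>\tau\ \Longrightarrow\ \rho(u,t_j)\le\frac7{2H}.\tag{4.3}$$

*Step 3: the positive points.* Put $\Psi(v)=\frac1{mq}\sum_{j,u}\rho(u,v_j)\ell_{j,u}$. By the definition of $x_v$, the sum $\ell_v+\gamma\Psi(v)$ does not depend on $v$. The triangle inequality, (4.3) and $\ell_{j,u}\ge-\tau$ give

$$|\Psi(v)-B\rho(t,v)|\le\frac1{mq}\sum_{j,u}\rho(u,t_j)|\ell_{j,u}|\le\frac7{2H}(B+\tau)+\frac\tau2\le\frac{4B}H .$$

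Suppose a copy of $x_v$ is a support vector. Then $\ell_v\ge-\tau\ge\ell_{v^*}-2\tau$, so $\Psi(v)\le\Psi(v^*)+2/H$. Since $B\ge1$, we get $\rho(t,v)\le(\frac12+8+2)/H=0.07$. Using $\cos2\pi x\ge1-2\pi|x|$, we conclude that

$$\frac1{md}\sum_{j=1}^m\sum_{l=1}^d\cos2\pi(t_{jl}-v_{jl})\ge\frac12.\tag{4.4}$$

*Step 4: a short random step.* Let $T=\lfloor\sqrt m/3\rfloor$, so that $T\ge7$ and $T\ge\sqrt m/4$. Choose $t$ uniformly from $(T^{-1}\mathbb Z/\mathbb Z)^{md}$. To obtain $\tilde t$, choose independently for each $j$ one uniformly random coordinate of $t_j$, and add $\pm1/T$ to it with a fair sign. The pair $(t,\tilde t)$ is exchangeable. With $s=s(t)$ and $\tilde s=s(\tilde t)$,

$$\|s-\tilde s\|_\infty\le\frac{2\gamma}{dT}\le\frac{1200\,\tau}{d\sqrt m}.$$

Define $\varphi_v(t)=\exp\big(\frac15\sum_{j,l}\cos2\pi(t_{jl}-v_{jl})\big)$ and $\omega=2\pi/T\le1$. Given $t$, the step changes the sum of cosines by $m$ independent increments, each at most $\omega$ in absolute value. If (4.4) holds, their means add up to at most $-(1-\cos\omega)m/2\le-m\omega^2/5$. Hoeffding's lemma and $m\omega^2\ge36\pi^2$ then give

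$$\mathbb E\Big[\frac{\varphi_v(\tilde t)}{\varphi_v(t)}\,\Big|\,t\Big]\le\exp\Big(-\frac{m\omega^2}{25}+\frac{m\omega^2}{50}\Big)\le e^{-7}.\tag{4.5}$$

*Step 5: the overlap.* Let $z$ be either $\alpha(s)$ or the indicator vector of $S(s)$, and let $z^\pm$ be its restrictions to the two classes. Put $\pi=z^+/\|z^+\|_1$. Define $\tilde z$ and $\tilde\pi$ from $\tilde s$ in the same way. For a copy $i$ of $x_v$, the arithmetic-geometric mean inequality gives

$$\min\{\pi_i,\tilde\pi_i\}\le\frac12\Big(\pi_i\frac{\varphi_v(\tilde t)}{\varphi_v(t)}+\tilde\pi_i\frac{\varphi_v(t)}{\varphi_v(\tilde t)}\Big).$$

The number $\pi_i$ depends only on $t$ and vanishes unless (4.4) holds. By exchangeability and (4.5), the overlap $\Omega=\sum_i\min\{\pi_i,\tilde\pi_i\}$ has $\mathbb E\Omega\le e^{-7}$.

Let $\Sigma=\|z^+\|_1+\|\tilde z^+\|_1$. For both choices of $z$, Step 2 gives $\|z^-\|_1\le\frac52\|z^+\|_1$, and likewise for $\tilde z$. Hence

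$$\|z-\tilde z\|_1\ge(1-2\Omega)\Sigma,\qquad\sum_i\min\{z_i,\tilde z_i\}\le\big(\Omega+\tfrac54\big)\Sigma .$$

The denominator of $d_J$ is the sum of the two left-hand sides. So $d_J(z,\tilde z)\ge\frac49(1-2\Omega)$, and the mean of this exceeds $2/5$. □

The random pair does not depend on the solver. Averaging over seeds therefore extends Theorem 4.1 to randomised solvers, even if both runs share a seed.

We can now identify the optimal constants. Let $L_{\rm dual}(n,N,\tau)$ be the infimum of the numbers $L'$ such that every training set of $N$ points in $\mathbb R^n$, with every $C$, has a $\tau$-solver on $[1/2,1]^N$ satisfying

$$d_J(\alpha(s),\alpha(\tilde s))\le L'\|s-\tilde s\|_\infty .$$

Define $L_{\rm set}(n,N,\tau)$ in the same way from the inequality

$$|S(s)\triangle S(\tilde s)|\le L'\|s-\tilde s\|_\infty|S(s)\cup S(\tilde s)|+c_0\,n\log N .$$

**Corollary 4.2** (The Optimal Constant)**.** *Let $0<\tau\le10^{-3}$, and let $N$ exceed a sufficiently large absolute constant.*

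(a) *If $\log^2N\le n\le\sqrt N$, then both $L_{\rm dual}$ and $L_{\rm set}$ are*

$$\Theta\!\left(\frac{\sqrt{\log n\,\log N}}\tau\right).$$

(b) *If $10^5\le n\le\log^2N$, then both lie between $c^{-1}\tau^{-1}\sqrt{\min\{n,\log N\}}$ and $c\,\tau^{-1}\sqrt{\min\{n,\log N\}}\,\log(n/\tau)$.*

*Proof.* The upper bounds follow from Theorem 3.6, since $\delta\le2\|s-\tilde s\|_\infty$.

For the lower bound in (a), take $d=\lceil10^{-4}\log n\rceil$ and $m=\lfloor\log N/(21d)\rfloor$. In (b), take $d=1$ and $m=\lfloor\min\{n,\log N\}/150\rfloor$. For large $N$, both choices give $m\ge441$, $mq\le n\le\sqrt N$ and $q^m\le N^{1/4}$.

Apply Theorem 4.1 with $M=\lfloor N^{3/4}/(3mq)\rfloor$. Then $|S(s)|\ge N^{3/4}/8$, so $c_0n\log N\le|S(s)|/5$ for large $N$. Both constants are therefore at least $d\sqrt m/(6000\tau)$, which has the stated order. □

*Remark 4.3* (Tolerance Is Necessary). An exact solver is a $\tau$-solver for every $\tau$. Fix $m,d,M,N$ in Theorem 4.1 and let $\tau\to0$. We obtain training sets of one fixed size and dimension on which every exact solver incurs Jaccard distance at least $2/5$, under perturbations that tend to zero. Taking $M$ large and $N=3Mmq^{m+1}$ shows that an additive term $O(n\log N)$ cannot absorb these changes.

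**4.2. A topological obstruction.** The additive term is forced by a fixed point theorem. The Poincaré–Miranda theorem has been used in a related way to limit replicable learning [6].

**Theorem 4.4** (Unavoidable Jumps)**.** *Let $n\ge1$, $N\ge63n$, $C\ge2N$ and $0<\tau\le1/30$. There are $N$ labelled points in $\mathbb R^n$ such that, for every $\tau$-solver and every $\epsilon>0$, some $s,\tilde s\in[1/2,1]^N$ satisfy*

$$\|s-\tilde s\|_\infty\le\epsilon\qquad\text{and}\qquad|S(s)\triangle S(\tilde s)|\ge n/2 .$$

*Proof.* The memberships depend on $t\in[0,1]^n$. For each $j$, take the following negative points:

- ten copies of $e_j$, with membership $1-t_j/2$;
- ten copies of $-e_j$, with membership $(1+t_j)/2$;
- one *marker* $2e_j$, with membership $1$.

The remaining $N-21n\ge42n$ points are positive, lie at the origin, and have membership $1$. At a $\tau$-KKT point their coefficients $a_i$ sum to at most $21n$. One of them is at most $1/2$, so $B:=1+b\ge2-\tau$.

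Fix $j$. Let $A_\pm$ be the sum of $a_i$ over the copies of $\pm e_j$, and let $a_*$ be the coefficient of the marker. By (4.1), $|A_+-A_-+2a_*|\le1$. The corresponding values of $\ell$ are

$$\ell_\pm=B\pm w_j,\qquad\ell_*=2\ell_+-B=3B-2\ell_- .$$

If $t_j=0$, then $A_+\le A_-+1\le6<10(1-\tau)$. This forces $\ell_+\le\tau$, so $\ell_*<-\tau$ and the marker is not a support vector. If $t_j=1$, then $A_-\le A_++3\le8<10(1-\tau)$. This forces $\ell_-\le\tau$, so $\ell_*>\tau$ and the marker is a support vector.

Let $\chi(t)\in\{0,1\}^n$ record which markers the solver selects. Triangulate $[0,1]^n$ with simplices of diameter at most $\epsilon$, and interpolate $\chi$ linearly from the vertices. The $j$-th coordinate of the interpolant is $0$ on the face $t_j=0$ and $1$ on the face $t_j=1$. By the Poincaré–Miranda theorem, the interpolant equals $(\frac12,\dots,\frac12)$ at some point.

Draw two vertices of a simplex containing that point, independently and according to its barycentric coordinates. Their vectors $\chi$ differ in $n/2$ coordinates on average, so some pair differs in at least $n/2$. □

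For $N=63n$, the jump is a Jaccard distance of at least $1/126$. Some restriction on dimension, such as the rank hypothesis in Corollary 3.9, is therefore needed for deterministic stability of support vector sets.

## 5. Conclusion

With memberships bounded below, a positive tolerance allows support vectors to be selected stably on every training set, however ill-conditioned, up to $O(n\log N)$ exceptions. In the range of Corollary 4.2(a), the best Lipschitz constant has order $\tau^{-1}\sqrt{\log n\,\log N}$. In high dimension, the dual vector can still be selected stably, while its support in general cannot be selected stably by a deterministic solver.

Three gaps remain. The additive term lies between $n/2$ and $O(n\log N)$. For $n<\log^2N$, the Lipschitz constant is not determined up to absolute factors. Under the strict stopping rule the lower bounds apply unchanged, but Theorem 3.6(iii) gives only a square-root modulus, and we do not know whether a linear one with a polylogarithmic constant is possible. We have also not studied the cost of computing the scales $h_i$; the solver of Remark 3.8 does not need them.
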